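# A Pigeonhole Proof for the Modes of a Chain Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Chen, Kolmogorov, Zhu, Metaxas and Lampert (2013): a labeling of a chain is optimal within Hamming distance $\delta$ exactly when it is optimal on every window of $\delta+2$ nodes with the end labels held fixed. The proof rests on one observation: two labelings at distance at most $\delta$ agree on an entire residue class modulo $\delta+1$.

We also derive the algorithmic consequence from scratch. For $n$ nodes and $L$ labels, the $M$ best modes can be found in $O(nL^2(L+M+\delta))$ time by dynamic programming and merging sorted lists.

## 1 Introduction

A graphical model is often asked for several good predictions instead of one. Its most probable labelings tend to be near copies of each other, so Chen et al. (2013) proposed to report its most probable *modes*, the labelings that cannot be improved by changing at most $\delta$ variables. Their main theorem says that on a chain this property can be checked window by window. From it they obtain an algorithm for the $M$ best modes, with stated running time $O(nL^2(L+M+\delta)+nM\log(nM))$.

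In this paper we prove the theorem by the pigeonhole principle. Suppose $x$ is optimal on every window and $y$ differs from it in at most $\delta$ nodes. Some residue class modulo $\delta+1$ contains none of these nodes. If we cut the chain along that class, $x$ is at least as good as $y$ on every piece, and hence in total.

The step from the theorem to the algorithm also becomes simpler. We use the optimal window labelings as the *edges* of a graph, whereas Chen et al. use them as states. This leaves at most $L^2$ edges per layer, few enough that the naive method for listing best paths meets the stated bound. No outside result is needed in either part.

**Related Work.** The simplest complete proof of the theorem known to us is the *component argument*. It splits the set of changed variables into connected components, shows that their effects on the energy add up, and extracts one that improves the energy by itself. This argument underlies the Lazy Flipper (Andres et al., 2012) and the local search of Chicano et al. (2014). The proof of Chen et al. (2013) is an abbreviated form of it, and we compare the proofs in Appendix A. Later work builds modes from local modes on trees (Chen et al., 2014), by heuristic search (Chen et al., 2016), and on loopy graphs (Chen et al., 2018).

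Our tools are classical, and only their use for this problem is, to our knowledge, new. Choosing a good residue class is the shifting technique of Hochbaum and Maass (1985) and Baker (1994). The same pigeonhole observation is used for string matching with mismatches by Pevzner and Waterman (1995). Representing overlapping words by edges goes back to de Bruijn (1946), and keeping $M$ paths per vertex is list Viterbi decoding (Seshadri and Sundberg, 1994). We share work between overlapping windows as in the running minimum filters of van Herk (1992) and Gil and Werman (1993).

## 2 M-Modes Problem

Consider a chain whose nodes $1,\dots,n$ each take one of $L$ labels. We pad it with nodes $0$ and $n+1$ that take only the label $*$. A *labeling* $x=(x_0,\dots,x_{n+1})$ has energy

$$f(x)=\sum_{i=0}^{n} f_i(x_i,x_{i+1}), \tag{1}$$

where the $f_i$ are arbitrary real tables, into which any unary terms have been absorbed. The probability of $x$ is proportional to $\exp(-f(x))$. We write $\mathrm{d_H}$ for the Hamming distance and fix an integer $0\le\delta<n$.

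**Definition 1.** *A labeling $x$ is a* mode *if $f(x)\le f(y)$ whenever $\mathrm{d_H}(x,y)\le\delta$.*

**Problem 1 (M-modes).** *List the $M$ modes of lowest energy, or all modes if there are fewer than $M$.*

Chen et al. (2013) assume throughout that different labelings have different energies. We use this assumption only for the algorithm. Additions and comparisons take unit time.

## 3 Algorithm for Simple Chains

We first characterize modes by their restrictions to windows. We then turn modes into paths of a graph and bound the time needed to list the best paths.

A *partial labeling* $x_{i:j}$ assigns labels to an interval $[i,j]\subseteq[0,n+1]$. Its cost is

$$f(x_{i:j})=\sum_{t=i}^{j-1}f_t(x_t,x_{t+1}).$$

A *competitor* of $x_{i:j}$ is a partial labeling of $[i,j]$ that has the same labels at $i$ and $j$ and lies within Hamming distance $\delta$. We call $x_{i:j}$ a *partial mode* if no competitor is cheaper. A *window* is an interval $[i,i+\delta+1]$ with $0\le i\le n-\delta$.

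**Lemma 1 (Restriction).** *The restriction of a partial mode to a subinterval is a partial mode.*

*Proof.* Pasting in a cheaper competitor on the subinterval would give a cheaper competitor on the whole interval, since the terms outside the subinterval do not change. □

The following is Theorem 2 of Chen et al. (2013), here with ties allowed.

**Theorem 2.** *The modes are exactly the labelings whose restriction to every window is a partial mode.*

The proof, which uses only Lemma 1, is in Appendix A.

For the rest of this section, assume that energies are distinct. Two different partial labelings of an interval with the same end labels then have different costs, as we see by completing both with the same labels outside. In particular, our partial modes coincide with those of Chen et al., who use a strict inequality.

On an interval with at most $\delta$ inner nodes, the distance condition on competitors holds automatically. Such an interval therefore has exactly one partial mode for each pair of end labels, namely the cheapest partial labeling with those ends.

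We define a graph $G$ with layers $0,\dots,n-\delta+1$, whose vertices in layer $i$ are partial labelings of $[i,i+\delta]$. Each partial mode $z$ on a window $[i,i+\delta+1]$ gives an edge

$$z_{i:i+\delta}\;\longrightarrow\;z_{i+1:i+\delta+1}. \tag{2}$$

Its weight is $f(z)$ if $i=0$, and the last term $f_{i+\delta}(z_{i+\delta},z_{i+\delta+1})$ otherwise. We keep only the vertices that lie on an edge. There are at most $L^2$ edges per window, so $G$ has $O(nL^2)$ edges.

**Corollary 3.** *The paths from the first layer of $G$ to the last are in bijection with the modes, and the weight of a path is the energy of its mode.*

*Proof.* Such a path is a choice of one partial mode per window, with consecutive choices equal on their overlap. The windows containing a given node are consecutive, so they all give it the same label. Thus the paths correspond to the labelings that are partial modes on every window, and these are the modes by Theorem 2. The weights along a path count each term of (1) once. □

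**Complexity.** It remains to build $G$ and to list its lightest paths.

**Theorem 4.** *If energies are distinct, Problem 1 can be solved in $O(nL^2(L+M+\delta))$ time.*

*Proof. Building the graph.* Put $k=\delta+1$. Let $c$ be a node divisible by $k$, and let $\ell$ be a label of $c$. For each node $j$ with $|j-c|\le k$, let $D_{c,\ell}(j,b)$ be the least cost of labeling the interval between $c$ and $j$ with $\ell$ at $c$ and $b$ at $j$. At $j=c$ this is $0$ for $b=\ell$ and $\infty$ otherwise. To the right of $c$ we compute it, with backpointers, from

$$D_{c,\ell}(j+1,b)=\min_a\,\bigl[D_{c,\ell}(j,a)+f_j(a,b)\bigr],$$

and to the left symmetrically. Each of the $O(nL/k)$ pairs $(c,\ell)$ takes $O(kL^2)$ time, for a total of $O(nL^3)$.

Every window $[i,i+k]$ contains such a node $c$. Its partial mode with end labels $(a,b)$ is found by minimizing

$$D_{c,\ell}(i,a)+D_{c,\ell}(i+k,b)$$

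over $\ell$ and following the backpointers, in $O(L+\delta)$ time. By Lemma 1, the two vertices in (2) are partial modes. Each is therefore determined by its layer and end labels, and can be looked up in an array. Hence $G$ is built in $O(nL^2(L+\delta))$ time.

*Listing the paths.* At each vertex we keep a sorted list of the $M$ lightest paths that reach it from layer $0$, or of all such paths if there are fewer. An entry stores a weight, a last edge and a pointer to the preceding entry. Initially each list in layer $0$ holds the trivial path, and the other lists are empty.

Go through the edges $u\to v$ layer by layer. Extend the paths listed at $u$ by the edge, merge them into the list at $v$, and keep the first $M$. Discarding a path is safe, because every continuation of it is beaten by the same continuation of the $M$ paths kept. Each edge takes $O(M)$ time.

Finally, merge the at most $L^2$ lists of the last layer in the same way, and trace back the surviving paths in $O(nM)$ time. By Corollary 3 they are the required modes. This stage takes $O(nL^2M)$ time in all. □

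The nodes $c$ serve only to reach the stated running time. Running $L$ separate dynamic programs in each window, as Chen et al. describe, also builds $G$. However, that takes $O(nL^3\delta)$ time by a direct count, rather than the $O(nL^2\delta)$ they report.

## 4 Conclusion

Cutting a chain at every $(\delta+1)$-th node proves the local characterization of modes, and also computes all partial modes on windows within the required time. Using these partial modes as edges removes three ingredients of the original derivation: the auxiliary energy with infinite costs, the count of consistent pairs of states, and the M-best algorithm of Nilsson (1998). The term $nM\log(nM)$ disappears from the running time as well.

Like the original theorem, our argument concerns simple chains. It does not address the separate procedure of Chen et al. for junction chains, for which they claim no polynomial bound.

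## Appendix A: Proof of Theorem 2

A mode is a partial mode on $[0,n+1]$, so by Lemma 1 it is a partial mode on every window.

Conversely, let $x$ be a partial mode on every window, and let $\mathrm{d_H}(x,y)\le\delta$. By the pigeonhole principle, $x$ and $y$ agree on an entire residue class modulo $\delta+1$. They also agree at $0$ and $n+1$. Let $0=c_0<c_1<\dots<c_q=n+1$ be these nodes. Each piece $[c_{t-1},c_t]$ has $c_t-c_{t-1}\le\delta+1$, so it lies in a window. On this piece $x$ is a partial mode by Lemma 1, and $y$ is a competitor. Therefore

$$f(x)=\sum_{t=1}^{q} f(x_{c_{t-1}:c_t})\;\le\;\sum_{t=1}^{q} f(y_{c_{t-1}:c_t})=f(y).\qquad\square$$

**Relation to earlier proofs.** Chen et al. (2013) take a better labeling $y$ and a maximal run of nodes on which it differs from $x$. They assert that the run lies in a window at whose ends $x$ and $y$ agree, and that $y$ is cheaper on that window. Both steps need repair. If $n=3$, $\delta=2$ and the labelings differ at nodes $1$ and $3$, then neither of the windows $[0,3]$ and $[1,4]$ has agreeing ends. Moreover, in general the gain of $y$ may come from a different run.

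The component argument repairs both steps. It decomposes the disagreement set into maximal runs and forms, for each run, a hybrid labeling equal to $y$ on the run and to $x$ elsewhere. It checks that no term of (1) touches two runs, so that the energy changes of the hybrids sum to $f(y)-f(x)$. It then selects an improving hybrid and encloses its run in a window.

That argument is also short, but it has to analyze the shape of the disagreement set, whereas ours uses only its size. The decomposition into runs, the check that runs do not interact, and the selection of an improving run all disappear. The only pasting is in Lemma 1, which the easy direction needs anyway, and the two equalities above merely regroup the sum (1).

## References

B. Andres, J. H. Kappes, T. Beier, U. Köthe, and F. A. Hamprecht. The lazy flipper: Efficient depth-limited exhaustive search in discrete graphical models. In *ECCV*, 2012. Earlier version: arXiv:1009.4102.

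B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

Chao Chen, V. Kolmogorov, Y. Zhu, D. Metaxas, and C. H. Lampert. Computing the M most probable modes of a graphical model. In *AISTATS*, 2013.

Chao Chen, H. Liu, D. Metaxas, and T. Zhao. Mode estimation for high dimensional discrete tree graphical models. In *NIPS*, 2014.

Cong Chen, C. Yuan, and Chao Chen. Solving M-Modes using heuristic search. In *IJCAI*, 2016.

Cong Chen, C. Yuan, Z. Ye, and Chao Chen. Solving M-Modes in loopy graphs using tree decompositions. In *PGM*, 2018.

F. Chicano, D. Whitley, and A. M. Sutton. Efficient identification of improving moves in a ball for pseudo-Boolean problems. In *GECCO*, 2014.

N. G. de Bruijn. A combinatorial problem. *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 49:758–764, 1946.

J. Gil and M. Werman. Computing 2-D min, median, and max filters. *PAMI*, 15(5):504–507, 1993.

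D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

D. Nilsson. An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, 8(2):159–173, 1998.

P. A. Pevzner and M. S. Waterman. Multiple filtration and approximate pattern matching. *Algorithmica*, 13:135–154, 1995.

N. Seshadri and C.-E. W. Sundberg. List Viterbi decoding algorithms with applications. *IEEE Transactions on Communications*, 42:313–323, 1994.

M. van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognition Letters*, 13(7):517–521, 1992.
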